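# A Sharp Threshold for Single-Flow Pooling on Random Networks with Node Prices and Large Pools

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A solution to the pooling problem is *single-flow* if every pool draws from at most one source or feeds at most one sink. Such solutions can be far from optimal, yet they do well on benchmark instances. We analyze how good they are on almost all dense networks. The network has $n$ sinks, $\beta n$ pools and $\gamma n\ge n$ sources, and each arc is present with a fixed probability $\pi$. The data may be chosen after the network is known, subject to two conditions: costs are given by prices at sources and sinks, and no pool has a smaller capacity than any source or sink.

For $(\kappa+o(1))\ln n$ qualities, we give an explicit integer $r=r(\kappa,\pi)$, which equals 1 when $\kappa\ln(1/\pi)<1$. If $\beta>r$, then with high probability every such instance has an optimal solution that is single-flow, and it is found in polynomial time. If $\beta<r$, a fraction $\beta/r-\varepsilon$ of the optimal profit is obtained.

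The threshold is sharp when $r=1$. It is also sharp for larger $r$, provided that $\gamma$ is large enough and $\kappa$ avoids a discrete set. In these cases, the fraction $\beta/r$ is essentially best possible for single-flow solutions when the number of qualities tends to infinity. Moreover, the standard problem with eight or more qualities is intractable below the threshold unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## KEYWORDS

Network flow, pooling problem, random networks, approximation, computational complexity

## 1 INTRODUCTION

When raw materials are blended directly into products, the most profitable plan is the solution to a linear program (LP). Many plants instead send the materials through intermediate tanks, and everything that leaves a tank has the same composition. This requirement turns the LP into the nonconvex *pooling problem*, which goes back to Haverly [14].

In the worst case, the problem is very difficult. It is strongly NP-hard with a single pool [1], and also with a single quality [11]. Known polynomial algorithms apply to networks with one pool and further restrictions [1, 3, 5, 13], or to networks in which each pool has only one entering or only one leaving arc [11]. Dey and Gupte [7] give an approximation algorithm whose ratio is the number $n$ of sinks. They also rule out the ratio $n^{1-\varepsilon}$, unless NP has randomized polynomial algorithms. These are the only performance bounds listed in the survey by Letsios et al. [15]. Computational experience is far better than the bounds suggest [2, 7, 18].

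Haugland [12] introduced the SINGLE-IN-OR-OUT POOLING PROBLEM, in which no pool may both mix and split flow. This restriction is a mixed integer linear program. On twenty benchmark instances, it came within 17% of the bounds for the standard problem, and it improved the best known solution to four of them. Haugland asks whether this ability to approximate is general or depends on the instance.

Some networks admit no good single-flow solution, so the answer cannot be positive everywhere. The current work answers the question for almost all dense networks, assuming node prices and sufficiently large pools (Section 2). Only the arcs are random. The guarantees hold simultaneously for all admissible prices, capacities and quality data. To our knowledge, no probabilistic analysis of the pooling problem has been published before.

The governing quantity is the number $r$ of pools that one sink needs for itself. Suppose there are $d$ qualities, so that a product is typically made from about $d$ sources or fewer. A given set of $r$ pools reaches $d$ given sources with probability $(1-(1-\pi)^r)^d$, and there are about $n^r$ such sets. Thus $r$ should be the least integer for which the product of these two numbers is large. The same calculation determines the domination number of a random graph [4, 9].

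Three difficulties separate this calculation from a theorem on pooling. The sinks compete for pools, and nearly all pools must be put to use. The recipes may overlap, and they may depend on the network. Finally, lower bounds must account for pools that serve several sinks.

Section 3 proves that slightly more than $r$ pools per sink make the standard problem solvable in polynomial time, by a single-flow solution. With fewer pools, the ratio $n$ of [7] is replaced by a constant when $d=O(\ln n)$, and by $O(\ln(d/\ln n))$ for larger $d$. Section 4 gives lower bounds on the loss caused by the single-flow constraints, and Section 5 proves hardness of the standard problem below the threshold. When $r\ge2$, the exactly matching converses require enough sources and exclude the points at which $r$ jumps. Subject to this, the single-flow restriction stops being exact at the same point as the standard problem stops being tractable. Section 6 gives a weaker guarantee that needs neither randomness nor large pools.

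## 2 NOTATION AND PROBLEM DEFINITION

We largely follow the notation of [12]. A network $D$ has sources $S$, pools $P$, sinks $T$, and arcs $A\subseteq(S\times P)\cup(P\times T)$. Let $m=|S|$, $\ell=|P|$ and $n=|T|$. The set of paths $(s,p,t)$ is denoted $H$, and $H_i$ is the set of paths through node $i$. Nodes joined by an arc are *neighbors*. A set of pools *dominates* $U\subseteq S$ if every source in $U$ has a neighbor in the set.

Node $i$ has capacity $b_i\ge0$, and arc $(i,j)$ has unit cost $c_{ij}$. For each quality $k\in K$, source $s$ has concentration $q_s^k$, and sink $t$ has the upper bound $q_t^k$. All data are rational.

*Definition 2.1.* The STANDARD POOLING PROBLEM is to find $x\in\mathbb R_+^H$ maximizing the profit $-\sum_{(s,p,t)\in H}(c_{sp}+c_{pt})x_{spt}$, subject to

$$\sum_{(s,p,t)\in H_i}x_{spt}\le b_i\qquad i\in S\cup P\cup T,\tag{1}$$

$$\sum_{(s,p,t)\in H_t}(q_s^k-q_t^k)x_{spt}\le0\qquad t\in T,\ k\in K,\tag{2}$$

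and to the condition that, for each pool $p$, the matrix $(x_{spt})_{s,t}$ has rank at most one. In the SINGLE-IN-OR-OUT POOLING PROBLEM, the nonzero entries of each such matrix must lie in one row or in one column. Its solutions are called *single-flow*. The two optimal profits are denoted $z$ and $z_1$, respectively.

The rank condition says that all streams leaving a pool have the same composition.

*Definition 2.2.* An instance is *regular* if

- there are node prices $c_s$ and $c_t$ such that $c_{sp}=c_s$ and $c_{pt}=-c_t$ on all arcs, and
- $b_p\ge b_i$ for all $p\in P$ and $i\in S\cup T$.

The *price of single flow* $\rho_d(D)$ is the supremum of $z/z_1$ over all regular instances on $D$ that have at most $d$ qualities and $z>0$.

Node prices are a customary cost model [15]. Section 6 shows that neither condition can simply be dropped. With node prices, the *blending LP* is

$$\max_{y\in\mathbb R_+^{S\times T}}\Big\{\sum_{s,t}(c_t-c_s)y_{st}:\ \sum_t y_{st}\le b_s,\ \ \sum_s y_{st}\le b_t,\ \ \sum_s(q_s^k-q_t^k)y_{st}\le0\Big\},\tag{3}$$

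with constraints for all $s$, $t$ and $k$. Its value $z_{LP}$ satisfies $z_1\le z\le z_{LP}$. Every relaxation that implies (1)–(2), including the $pq$-relaxation studied in [7], has a value between $z$ and $z_{LP}$.

*Definition 2.3.* Fix rational numbers $\pi\in(0,1)$, $\beta>0$ and $\gamma\ge1$. The *random network* has $n$ sinks, $\ell=\lfloor\beta n\rfloor$ pools and $m=\lfloor\gamma n\rfloor$ sources. Each possible arc is present independently with probability $\pi$.

Unless otherwise stated, $D$ is the random network and $d=d(n)$. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$. Throughout, $n$ is assumed large. Let $\theta=1-\pi$, and define

$$f(\lambda)=-\ln(1-\theta^\lambda)=\sum_{i\ge1}\theta^{i\lambda}/i\qquad(\lambda>0).$$

The function $f$ is convex and decreasing. A fixed set of $j$ pools dominates $L$ fixed sources with probability $e^{-Lf(j)}$.

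*Definition 2.4.* For $\kappa>0$, let $R$ be the unique solution to $\kappa f(R)=R$. For $\kappa=0$, let $R=0$. The *threshold* is

$$r=\lfloor R\rfloor+1=\min\{j\in\mathbb Z:\ j\ge1,\ \kappa f(j)<j\}.$$

We call $\kappa$ *critical* if $R$ is a positive integer.

The definition is applied when $d/\ln n\to\kappa$. For $\pi=1/2$, the threshold is 1 when $d/\log_2n$ tends to a limit below 1. It then rises to 2, 3 and 4 as the limit passes 1, about 4.82, and about 15.57.

## 3 CONSTRUCTING SINGLE-FLOW SOLUTIONS

### 3.1 Recipes and Labelings

For a solution $y$ to (3), the *recipe* of sink $t$ is $U_t=\{s:y_{st}>0\}$. A standard dimension count shows that recipes are short.

LEMMA 3.1. *If $|K|\le d$ and $y$ is a vertex of the feasible region of (3), then*

$$\sum_t\max\{0,|U_t|-d-1\}\le m.\tag{4}$$

PROOF. Consider the vectors $v$ that vanish outside the support of $y$ and satisfy $\sum_sv_{st}=0$ and $\sum_sq_s^kv_{st}=0$ for all $t$ and $k$. They form a space whose dimension is at least the left-hand side of (4). If this exceeds $m$, some nonzero $v$ in the space also satisfies $\sum_tv_{st}=0$ for all $s$. A small multiple of $v$ can then be both added to and subtracted from $y$ without loss of feasibility, so $y$ is not a vertex. □

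A *labeling* gives some of the pools one label each from $S\cup T$. It *connects* the pair $(s,t)$ if a common neighbor of $s$ and $t$ has label $s$ or label $t$.

OBSERVATION 1. *Let $y$ be feasible in (3) for a regular instance, and let $T'\subseteq T$. If a labeling connects all pairs $(s,t)$ with $t\in T'$ and $s\in U_t$, then some single-flow solution earns the profit that $y$ earns at $T'$.*

PROOF. For $t\in T'$, send $y_{st}$ through a pool that connects $(s,t)$. A pool with label $s$ receives flow only from $s$, and carries at most $b_s\le b_p$. A pool with label $t$ sends flow only to $t$, and carries at most $b_t\le b_p$. The other constraints follow from (3). □

The next observation is the usual greedy bound for set covering [16].

OBSERVATION 2. *Let $P_0\subseteq P$ and $\delta>0$, and suppose that every source–sink pair has at least $2\delta|P_0|$ common neighbors in $P_0$. Let $i\in S\cup T$, and let $W$ be a nonempty set in the opposite layer. Then $i$ can be connected to all of $W$ by giving label $i$ to at most $1+\delta^{-1}\ln|W|$ unlabeled pools in $P_0$. This holds provided that this bound plus the number of pools already labeled in $P_0$ is at most $\delta|P_0|$.*

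PROOF. Throughout the process, each pair has at least $\delta|P_0|$ unlabeled common neighbors in $P_0$. By averaging, some unlabeled pool is a neighbor of $i$ and of at least a fraction $\delta$ of the nodes in $W$ that are not yet connected. Label it and repeat. After $j$ steps, at most $e^{-\delta j}|W|$ nodes remain. □

### 3.2 Properties of the Random Network

We first show that $j$ pools can dominate a recipe essentially as soon as the first moment permits. The proof is a truncated second moment argument, and its entropy step is Han's inequality [10].

LEMMA 3.2. *Fix an integer $j\ge1$ and $\zeta\in(0,1)$. Let $Q_1,\dots,Q_j$ be disjoint sets of $N$ pools each, and let $U\subseteq S$ satisfy $|U|f(j)\le(1-\zeta)j\ln N$. For large $N$, some tuple in $Q_1\times\dots\times Q_j$ dominates $U$ with probability at least $2^{-j-2}$.*

PROOF. For a given tuple, record the arcs from each $s\in U$ in a vector $\omega_s\in\{0,1\}^j$. These vectors are independent, with a product distribution $\mu$. Let $\nu$ be $\mu$ conditioned on the vector being nonzero. For $I\subseteq\{1,\dots,j\}$, let $\mu_I$ and $\nu_I$ be the marginals on $I$, and define

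$$\Lambda_I=\prod_{s\in U}\frac{\nu_I(\omega_{s,I})}{\mu_I(\omega_{s,I})},\qquad \Lambda=\Lambda_{\{1,\dots,j\}}.$$

Then $\Lambda>0$ only if the tuple dominates $U$. Further, $\mathbb E\Lambda_I=1$, and $\Lambda_I$ is the conditional expectation of $\Lambda$ given the coordinates in $I$.

By symmetry, the relative entropy of $\nu_I$ with respect to $\mu_I$ depends only on $i=|I|$. Denote it $\Delta_i$. It equals a linear function of $i$ minus the entropy of $\nu_I$. This entropy is concave in $i$, because $\nu$ is exchangeable and conditioning does not increase entropy. Hence $\Delta_i$ is convex in $i$. Since $\Delta_0=0$ and $\Delta_j=f(j)$, we get $\Delta_i\le if(j)/j$.

If the vectors $\omega_s$ are instead drawn independently from $\nu$, then $\ln\Lambda_I$ is a sum of $|U|=O(\ln N)$ independent bounded terms. Its mean is $|U|\Delta_{|I|}\le(1-\zeta)|I|\ln N$. Let $G$ be the event that $\Lambda_I\le N^{|I|}$ for all $I$. By Chebyshev's inequality, $G$ has probability at least $1/2$ under $\nu$.

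Return to the distribution $\mu$. Let $Y=\Lambda\mathbf 1_G$, and let $X$ be the sum of $Y$ over all tuples. Then $\mathbb EX\ge N^j/2$. Consider two tuples that agree exactly in the positions $I$. Their variables $Y$ and $Y'$ are independent given the coordinates in $I$, so

$$\mathbb E[YY']\le\mathbb E\big[\Lambda_I^2\,\mathbf 1\{\Lambda_I\le N^{|I|}\}\big]\le N^{|I|}.$$

There are at most $N^{2j-|I|}$ such ordered pairs. Thus $\mathbb EX^2\le2^jN^{2j}$, and $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge2^{-j-2}$. □

Properties (P2) and (P3) below hold for all large sets of pools and all recipes at once. This is what allows the data to depend on the network.

LEMMA 3.3. *Fix $\alpha,\eta,\kappa'>0$ and an integer $j\ge1$ with $\kappa'f(j)<j$. Let $L=\lfloor\kappa'\ln n\rfloor$ and $\tau=\lceil n/\ln^7n\rceil$, and fix a set $P_0$ of at least $\alpha n$ pools. There is a constant $C$ such that w.h.p. the following hold.*

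- *(P1) Every source–sink pair has at least $\pi^2|P_0|/2$ common neighbors in $P_0$.*
- *(P2) For every $Q\subseteq P$ with $|Q|\ge\alpha n$, all but at most $C$ nodes in $S\cup T$ have at least $(\pi-\eta)|Q|$ neighbors in $Q$.*
- *(P3) For every such $Q$, and any $\tau$ distinct sinks $t$ with pairwise disjoint sets $U_t$ of at most $L$ sources, one of these sinks has $j$ neighbors in $Q$ that dominate its set.*

PROOF. Property (P1) follows from Hoeffding's inequality and a union bound over the pairs.

For a fixed $Q$, distinct nodes violate the degree bound in (P2) independently, each with probability at most $e^{-2\eta^2\alpha n}$. So (P2) fails with probability at most $2^\ell(m+n)^Ce^{-2C\eta^2\alpha n}$, which tends to zero if $C$ is large.

For (P3), choose $\zeta\in(0,1)$ with $\kappa'f(j)\le(1-\zeta)^2j$, and let $N=\lceil n^{1-\zeta}\rceil$. Fix $Q$, the sinks and their sets. Except with probability $e^{-\Omega(n)}$, sink $t$ has at least $\pi\alpha n/2$ neighbors in $Q$. Condition on the arcs entering $t$, and form $\Omega(n^\zeta)$ disjoint groups of $jN$ such neighbors. By Lemma 3.2, each group independently contains $j$ pools dominating $U_t$ with probability at least $2^{-j-2}$. Hence sink $t$ fails with probability $e^{-\Omega(n^\zeta)}$.

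The failures of the $\tau$ sinks depend on disjoint sets of arcs, so they all occur with probability $e^{-\Omega(\tau n^\zeta)}$. There are at most $2^\ell\big(n(m+1)^L\big)^\tau=e^{O(n)}$ choices of $Q$, sinks and sets. Since $\tau n^\zeta/n\to\infty$, the union bound completes the proof. □

### 3.3 The Labeling Algorithm

The algorithm dedicates a few pools to sources that occur in many recipes, and dedicates pools to sinks for everything else.

PROPOSITION 3.4. *Fix $\varepsilon\in(0,1)$, and consider one of two cases:*

- *(A) $d/\ln n\to\kappa<\infty$, and $r^*=r$.*
- *(B) $d/\ln n\to\infty$, and $r^*=(1+\varepsilon)\log_{1/\theta}(d/\ln n)$.*

*There is a polynomial algorithm for which the following holds w.h.p. Given any $T'\subseteq T$ with $r^*|T'|\le(1-\varepsilon)\ell$, and any sets $U_t$ $(t\in T')$ satisfying (4), it finds a labeling that connects all $(s,t)$ with $t\in T'$ and $s\in U_t$.*

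PROOF. In case (A), let $j=r$ and choose $\kappa'>\kappa$ with $\kappa'f(r)<r$. In case (B), let $j=1$ and choose $\kappa'>0$ with $\kappa'f(1)<1$. Choose $\eta\in(0,\pi/2)$ so small that

$$\ln(1/\theta)\le(1+\varepsilon/2)\ln\big(1/(\theta+2\eta)\big).$$

Fix a *reserve* $P_0$ of $\lceil\varepsilon\ell/4\rceil$ pools, and a constant $\alpha>0$ with $\alpha n\le(\pi-\eta)\varepsilon\ell/4$. Assume (P1)–(P3).

To *repair* a node is to connect all its outstanding pairs by Observation 2, using the reserve and $\delta=\pi^2/4$. The bounds on all repairs below sum to $o(n)$, so the proviso of Observation 2 always holds. A pool is *free* if it is unlabeled and outside the reserve. We shall label at most $r^*|T'|+o(n)$ pools outside the reserve. The set $Q$ of free pools therefore always satisfies $|Q|\ge\varepsilon\ell/2$.

*Step 1: long recipes.* Call a recipe *long* if $|U_t|>L$.

In case (A), repair and remove every sink with a long recipe. Since $\kappa'>\kappa$, a long recipe satisfies $|U_t|=O(|U_t|-d-1)$. By (4), the long recipes have total size $O(n)$. Each repair takes $O(\ln|U_t|)=O(|U_t|\ln L/L)$ pools, which gives $o(n)$ in total.

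In case (B), repeat the following as long as possible. Find a sink $t$ with a long recipe, and a free neighbor of $t$ that is a neighbor of at least $(\pi-2\eta)|U_t|$ sources in $U_t$. Give this pool label $t$, and delete those sources from $U_t$.

Each round multiplies $|U_t|$ by at most $\theta+2\eta$. If $e_t$ denotes the term of $t$ in (4), then initially

$$\ln(|U_t|/L)\le\ln((d+1)/L)+e_t/(d+1).$$

The number of rounds is therefore at most

$$|T'|\Big(1+\log_{1/(\theta+2\eta)}\frac{d+1}{L}\Big)+O(m/d)\le(r^*-1)|T'|+o(n).$$

When the rounds end, (P2) shows that all but $C$ sinks have a set $Q'$ of at least $(\pi-\eta)|Q|\ge\alpha n$ free neighbors. For such a sink $t$, apply (P2) to $Q'$. By averaging, some pool in $Q'$ is a neighbor of at least $(\pi-\eta)(|U_t|-C)$ sources in $U_t$. If the recipe were long, this would be at least $(\pi-2\eta)|U_t|$, and another round would be possible. So at most $C$ long recipes remain. Repair and remove their sinks.

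*Step 2: popular sources.* All remaining recipes have at most $L$ sources. Call a source *popular* if it occurs in more than $\ln^3n$ of them. There are $O(n/\ln^2n)$ popular sources. Repair each of them with $O(\ln n)$ pools, and delete them from the recipes.

*Step 3: packing.* As long as some remaining sink $t$ has $j$ free neighbors that dominate $U_t$, give these pools label $t$ and remove the sink. This takes at most $j|T'|$ pools, which confirms the bound $r^*|T'|+o(n)$ in both cases.

Suppose that at least $n/\ln^2n$ sinks remain at the end. Each recipe meets at most $L\ln^3n$ others, so we can greedily select $\tau$ remaining sinks with pairwise disjoint recipes. By (P3), the step could then have continued. Hence fewer than $n/\ln^2n$ sinks remain, and we repair each of them with $O(\ln n)$ pools.

All required pairs are now connected. Since $j$ is constant, exhaustive search in Step 3 takes polynomial time. □

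Of the node counts, the proofs of Lemma 3.3 and Proposition 3.4 use only that there are $O(n)$ sources, at most $n$ sinks, and $\Theta(n)$ pools.

THEOREM 3.5. *Fix $\varepsilon\in(0,1)$. In each case below, there is a deterministic polynomial algorithm such that, w.h.p., the stated guarantee holds for all regular instances on $D$ with at most $d$ qualities.*

*(a) If $d/\ln n\to\kappa<\infty$, it finds a single-flow solution with profit at least*

$$\min\{1,(1-\varepsilon)\beta/r\}\,z_{LP}.$$

*In particular, if $\beta>r$, then $z_1=z=z_{LP}$, and the STANDARD POOLING PROBLEM is solved to optimality in polynomial time.*

*(b) If $d/\ln n\to\infty$ and $d\le n$, it finds a single-flow solution with profit at least*

$$\frac{(1-\varepsilon)\beta}{\log_{1/\theta}(d/\ln n)}\,z_{LP}.$$

PROOF. Compute an optimal vertex $y$ of (3), and use Proposition 3.4 with $\varepsilon/3$ in place of $\varepsilon$. Let $T'$ consist of the $\min\{n,\lfloor(1-\varepsilon/3)\ell/r^*\rfloor\}$ sinks at which $y$ earns most. Together they earn at least $|T'|z_{LP}/n$. Lemma 3.1, Proposition 3.4 and Observation 1 give a single-flow solution with this profit. The rounding is negligible because $r^*=O(\ln n)$. If $\beta>r$, choose $\varepsilon$ such that $(1-\varepsilon)\beta\ge r$. □

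Above the threshold, the $pq$-relaxation is consequently exact for all these instances.

## 4 THE PRICE OF SINGLE FLOW

This section gives converses to the guarantees of Theorem 3.5. In all instances of Sections 4 and 5, we set $c_s=0$ and $c_t=1$, so that profit equals total flow. The sinks in use have capacity 1. The sources in use and all pools have capacity $n$, and the other nodes have capacity 0. Quality bounds that are not mentioned are too large to matter. The instances are regular, and their data do not depend on which arcs are drawn.

OBSERVATION 3. *Give each source a tag $h(s)\in\{1,\dots,m\}$, and introduce two qualities with concentrations $h(s)^2$ and $m-h(s)$. For a tag $h$, the bounds $h^2$ and $m-h$ are met by exactly those blends in which all sources have tag $h$.*

PROOF. Let $Z$ be the tag of a random unit of the blend. The bounds say that $\mathbb EZ^2\le h^2$ and $\mathbb EZ\ge h$, which imply $\mathbb E(Z-h)^2\le0$. The converse is immediate. □

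The next lemma shows that most sinks need $r$ pools of their own, unless shared pools can carry many source–sink pairs.

LEMMA 4.1. *Let $r\ge2$ and $L/\ln n\to\kappa'$, where $\kappa'f(r-1)>r-1$. There is a $\delta_0>0$, depending only on $\pi$, $\kappa'$ and $r$, with the following property. Assign sets $U_t$ of $L$ sources to some of the sinks before $D$ is drawn. Consider flows in which*

- *$u$ of these sinks receive flow from every source in their sets, and*
- *each pool that feeds more than one sink carries flow for at most $\sigma$ source–sink pairs.*

*W.h.p., every such flow uses at least $r\big(u-\sigma\ell/(\delta_0L)\big)-o(n)$ pools.*

PROOF. Call $t$ *resistant* if every set of $r-1$ pools leaves at least $\delta_0L$ sources in $U_t$ undominated. A union bound over sets of pools and subsets of $U_t$ shows that $t$ fails to be resistant with probability at most

$$\ell^{\,r-1}(e/\delta_0)^{\delta_0L}e^{-(1-\delta_0)Lf(r-1)}.$$

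This tends to zero if $\delta_0$ is small enough. By Markov's inequality, w.h.p. all but $o(n)$ of the sinks are resistant.

If one of the $u$ sinks is resistant and has fewer than $r$ pools that feed it alone, it receives at least $\delta_0L$ sources through shared pools. There are at most $\sigma\ell/(\delta_0L)$ such sinks. Each of the other resistant sinks among the $u$ has $r$ pools of its own. □

THEOREM 4.2. *Fix $\varepsilon\in(0,1)$, and let $d\to\infty$ with $d\le n$. The following hold w.h.p.*

*(a) If $d/\ln n\to\kappa<\infty$, then*

$$\max\{1,R\}/\beta-\varepsilon\le\rho_d(D)\le\max\{1,r/\beta\}+\varepsilon.$$

*(b) Suppose in addition that either $r=1$, or $\kappa$ is not critical and $\gamma\ge\gamma_0(\pi,\beta,\kappa,\varepsilon)$. Then*

$$\big|\rho_d(D)-\max\{1,r/\beta\}\big|\le\varepsilon.$$

*(c) If $d/\ln n\to\infty$, then $\rho_d(D)$ is within a factor $1\pm\varepsilon$ of $\beta^{-1}\log_{1/\theta}(d/\ln n)$.*

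PROOF. The upper bounds follow from Theorem 3.5. One instance gives all the lower bounds. Let

$$L=\min\{d-2,\lfloor n/\ln n\rfloor\},\qquad g=\lceil L/\gamma\rceil,\qquad J=\lceil2\pi^{-2}\ln L\rceil.$$

Form $\lfloor n/g\rfloor$ disjoint *blocks*, each with $g$ sinks and $L$ sources. They contain at most $m$ sources and $n-o(n)$ sinks. By Observation 3, two qualities confine each sink $t$ to the set $U_t$ of sources in its block.

Add qualities $1,\dots,L$. The $i$th source of each block has concentration 0 of quality $i$, and concentration 1 of the other added qualities. Every sink has the bound $1-1/(JL)$ on each of them. Sink $t$ then accepts exactly those blends of $U_t$ in which every source has a share of at least $1/(JL)$.

*The standard problem.* Allot $J$ pools to each block. This takes at most $\gamma nJ/L=o(n)$ pools. Call a sink *good* if every source in its block reaches it through one of these $J$ pools. A sink fails to be good with probability at most $L(1-\pi^2)^J\le1/L$, so w.h.p. there are $n-o(n)$ good sinks.

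Let each pool mix its neighboring sources in the block in equal parts, and disregard pools without such sources. Let each good sink draw one unit, in equal parts from its neighbors among the remaining pools of the block. Every share is at least $1/(JL)$, and hence $z\ge n-o(n)$.

*Single-flow solutions.* Let $u$ be the largest number of sinks supplied by a single-flow solution, so that $z_1\le u$. These sinks require flow for $uL$ source–sink pairs. Each pool carries at most $\max\{g,L\}=L$ of the pairs, so $u\le\ell$.

We claim that, for fixed $\zeta>0$ and any $\lambda=\lambda(n)>0$,

$$Lf(\lambda)\ge(1+\zeta)\lambda\ln n\quad\Longrightarrow\quad u\le\ell/\lambda\ \text{ w.h.p.}\tag{5}$$

A single-flow solution yields a labeling of all pools that connects every pair carrying flow. Fix a labeling and a set of $u_0=\lceil\ell/\lambda\rceil$ sinks in the blocks. Let $a_i$ be the number of pools with label $i$.

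The pair $(s,t)$ can be connected only if one of $a_s+a_t$ arcs is present. These are the arcs $(p,t)$ where $p$ has label $s$, and the arcs $(s,p)$ where $p$ has label $t$. Different pairs refer to disjoint sets of arcs. Hence all $u_0L$ required pairs are connected with probability at most $\exp(-\sum f(a_s+a_t))$, where the sum is over these pairs and $f(0)=\infty$.

Each node is in at most $L$ required pairs, so the average of $a_s+a_t$ is at most $\ell/u_0\le\lambda$. As $f$ is convex and decreasing, the probability is at most

$$e^{-u_0Lf(\lambda)}\le n^{-(1+\zeta)\ell}.$$

There are at most $(m+n)^\ell2^n=n^{(1+o(1))\ell}$ choices of labeling and sinks, which proves (5).

For (a), use $u\le\ell$. If $R>0$, also apply (5) with a constant $\lambda<R$ close to $R$.

For (c), apply (5) with $\lambda=(1-\varepsilon/2)\log_{1/\theta}(d/\ln n)$. Its hypothesis holds because $f(\lambda)\ge\theta^\lambda$ and $L/\ln n=(d/\ln n)^{1-o(1)}$.

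For $r=1$, part (b) follows from (a) and $\rho_d\ge1$. Otherwise, $\kappa f(r-1)>r-1$ because $\kappa$ is not critical. In a single-flow solution, a pool that feeds several sinks has only one source, and so it carries at most $g\le2L/\gamma$ pairs. Lemma 4.1 gives

$$u\le\ell\Big(\frac1r+\frac2{\delta_0\gamma}\Big)+o(n),$$

and (b) follows when $\gamma$ is large. □

## 5 COMPLEXITY

Below the threshold, not only the single-flow restriction fails. Under the same side conditions on $\kappa$ and $\gamma$, the standard problem itself is hard on almost all networks.

We use the gap version of VERTEX COVER in graphs of maximum degree 3 [6]. There is a constant $\xi\in(0,1)$ for which it is NP-hard, given such a graph $(V,E)$ and an integer $v\le|V|$, to distinguish between two cases:

- (yes) some vertex cover has size $v$;
- (no) every vertex cover has size at least $v+\xi|V|$.

THEOREM 5.1. *Let $d\ge8$, $d/\ln n\to\kappa<\infty$ and $\beta<r$. Suppose that either $r=1$, or $\kappa$ is not critical and $\gamma\ge\gamma_0(\pi,\beta,\kappa)$. Assume that some polynomial algorithm has the following property for all large $n$: with probability at least $3/4$ over $D$, it computes $z$ for all regular instances on $D$ with at most $d$ qualities. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

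PROOF. Fix a rational $\alpha$ with $0<\alpha<\min\{(1-\beta/r)/2,\ \pi^4\beta/4\}$. Given a large instance of the gap problem, let

$$n=\lceil|V|/\alpha\rceil,\qquad u=\big\lfloor(\ell-v-\xi|V|/2)/r\big\rfloor.$$

We use one source for each vertex, one sink for each edge, and $u$ further sinks called *fillers*. The choice of $\alpha$ gives $u>0$, $|V|\le n/2$ and $u+\frac32|V|\le n$. The fillers have sources of their own, and their purpose is to occupy most of the pools.

*Edge sinks.* Properly color the edges with four colors, which is possible in polynomial time [17]. For each color, tag the sources such that two of them have the same tag exactly when they are the ends of an edge of that color. By Observation 3, eight qualities make each edge sink accept exactly the blends of its two ends.

*Fillers when $r=1$.* Give each filler a private source. Confine the filler to this source by the tags of the first color.

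*Fillers when $r\ge2$.* Choose a rational $\kappa'<\kappa$ with $\kappa'f(r-1)>r-1$. The threshold of $\kappa'$ is also $r$. Let $L=2\lfloor\kappa'\ln n/2\rfloor$, and let $M$ be a prime with $m/(5L)\le M\le m/(2L)$. Introduce sources $(i,w)$ for $1\le i\le L/2$ and $0\le w<2M$. There are at most $m/2$ of them.

Number the fillers $0,\dots,u-1$. For the filler $t$ with number $a_0+a_1M$, where $0\le a_0,a_1<M$, define

$$w_i=2\big((a_0+a_1i)\bmod M\big),\qquad U_t=\{(i,w_i),(i,w_i+1):1\le i\le L/2\}.$$

Two distinct lines modulo $M$ meet at most once, so two of these sets share at most two sources. Each source is in at most $g=\lceil n/M\rceil\le6L/\gamma$ of the sets.

Write $y(i,w)$ for the share of source $(i,w)$ in the blend at $t$. Impose

$$\sum_wy(i,w)\ge\frac2L,\qquad\sum_ww\,y(i,w)\ge\frac{2w_i+1}L\qquad(1\le i\le L/2),\tag{6}$$

$$\sum_{i,w}w^2y(i,w)\le\frac1L\sum_i(2w_i^2+2w_i+1).\tag{7}$$

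The left-hand sides do not depend on $t$. After negating (6) and adding constants, these are upper bounds on $L+1$ new qualities. The total number of qualities is $L+9\le d$.

The uniform blend of $U_t$ satisfies (6)–(7). No other blend does, by the argument familiar from cyclic polytopes [8]. The first inequalities in (6) must be equalities, since the shares sum to 1. Then (6)–(7) give

$$\sum_{i,w}(w-w_i)(w-w_i-1)\,y(i,w)\le\frac1L\sum_i\big[(2w_i^2+2w_i+1)-(2w_i+1)^2+2w_i(w_i+1)\big]=0.$$

Every term on the left is nonnegative. So the blend is supported on $U_t$, and the second inequalities in (6) are also equalities. All shares in $U_t$ therefore equal $1/L$.

*The yes-case.* Fix a vertex cover of size $v$. W.h.p., each vertex has at least $\pi^4\ell/2\ge|V|$ pools that are neighbors of its source and of all its edge sinks. Choose distinct such pools for the vertices in the cover, and use them to fill all edge sinks.

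This choice depends only on arcs at vertex sources and edge sinks. The fillers, their sources and the other $\ell-v$ pools thus still form a random network. Since $ru\le\ell-v-\xi|V|/2$ and $|V|=\Theta(n)$, Proposition 3.4(A) applies to it, with $d=0$ if $r=1$ and with $d=L$ otherwise. By the routing in Observation 1, all fillers can be filled. Hence $z=u+|E|$ w.h.p.

*The no-case.* Suppose that a feasible flow supplies all $u+|E|$ sinks. A pool that feeds an edge sink contains only ends of that edge. Choosing one source from each such pool gives a vertex cover, so there are at least $v+\xi|V|$ of these pools. None of them feeds a filler.

If $r=1$, the fillers need $u$ distinct pools. If $r\ge2$, a pool that feeds several fillers contains only sources common to their sets. It thus carries at most $2g\le12L/\gamma$ pairs. Apply Lemma 4.1 to the flow entering the fillers. W.h.p., this flow needs at least

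$$ru-\frac{12r\ell}{\delta_0\gamma}-o(n)\ge ru-\xi|V|/4$$

pools. The inequality holds for large $\gamma$, because $\alpha$ and $\delta_0$ do not depend on $\gamma$.

In both cases, the total number of pools is at least

$$v+\xi|V|+ru-\xi|V|/4\ge\ell+\xi|V|/4-r>\ell.$$

This is impossible, so $z\le u+|E|-1$ w.h.p.

To decide the gap problem, draw $D$ and run the assumed algorithm. The error probability is at most $1/4+o(1)$. □

With $8\le d\le(1-\varepsilon)\log_{1/\pi}n$ qualities, Theorems 3.5 and 5.1 place the transition at one pool per sink, for every $\gamma\ge1$.

## 6 RELAXING THE ASSUMPTIONS

### 6.1 What Cannot Be Dropped

Both kinds of single-flow pools are needed in Theorem 3.5. Let $1<\beta<\min\{2,1/\pi\}$ and $\gamma\ge2$. Suppose first that all sinks require the same two sources, which two qualities can enforce. If every pool feeds at most one sink, each supplied sink needs its own neighbor of the first source. W.h.p., at most $(\pi+o(1))\ell<n$ sinks are then supplied.

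Suppose next that every sink requires two private sources, which four qualities can enforce. If every pool draws from at most one source, at most $\ell/2<n$ sinks are supplied. In both examples, Theorem 3.5 supplies all $n$ sinks.

Neither condition in Definition 2.2 can be omitted. Choose one pool and two of its neighboring sources, and give all other sources capacity 0. Let the two sources have concentrations $(0,1)$ and $(1,0)$. Give each sink capacity 1, price 1 and the bounds $(\frac12,\frac12)$. Disable the other pools, either by capacity 0 or by a unit cost of 2 on their entering arcs. Then w.h.p. $z\ge(\pi-o(1))n$, whereas $z_1=1$.

### 6.2 Dense Networks with Equal Pools

If sharp constants are not required, the network can be deterministic and the pools can be bottlenecks.

PROPOSITION 6.1. *Let $D$ be any network in which every source–sink pair has at least $2\delta\ell$ common neighbors, where $\delta>0$ and $\delta^2\ell\ge1+\ln m$. Suppose that costs are given by node prices, that $|K|\le d$, and that all pools have the same capacity $B>0$. Source and sink capacities are arbitrary. Then a single-flow solution with profit at least $z/\Gamma$ can be found in polynomial time, where*

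$$\Gamma=3\delta^{-2}\,(1+n/\ell)\,\big(1+\ln(d+1+m/\ell)\big).$$

PROOF. Add the valid constraint $\sum_{s,t}y_{st}\le\ell B$ to (3), and solve the LP. If sink $t$ receives $F_t$, replace it by $\lceil F_t/B\rceil$ copies with equal capacities that sum to $F_t$. There are at most $n+\ell$ copies, each with capacity at most $B$. The blending LP for the copies has value at least $z$. Compute an optimal vertex of it.

Give each copy $t$ with a nonempty recipe the weight $1+\delta^{-1}\ln|U_t|$, which is at most $\delta\ell$. By Lemma 3.1 and concavity of the logarithm, the total weight is at most

$$W=\delta^{-1}(n+\ell)\big(1+\ln(d+1+m/\ell)\big).$$

First-fit packing divides the copies into at most $1+2W/(\delta\ell)\le\Gamma$ groups, each with weight at most $\delta\ell$. Connect the copies in the most profitable group by Observation 2, with $P_0=P$. Each pool in use then serves one copy, and carries at most $B$. □

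For fixed $\delta$ and layers of comparable size, this replaces the ratio $n$ of [7] by $O(\ln(d+2))$.

## 7 CONCLUSIONS

For regular instances on dense random networks, the approximation capability observed in [12] is a general property. Its strength is governed by the number of pools per sink, compared with a threshold that grows very slowly with the number of qualities. Above the threshold, single-flow solutions are optimal and one LP determines the optimum. Below it, and under the side conditions of Theorems 4.2 and 5.1, the price of single flow is essentially $r/\beta$ and the standard problem is hard.

Some cases remain open. When $r\ge2$, and $\gamma$ is small or $\kappa$ is critical, the price is located only within an interval of length at most $1/\beta$. The exact computational threshold is not determined there. The boundary $\beta=r$ and sparse networks with $\pi\to0$ are also unresolved. Finally, the threshold results are asymptotic, and they give no guarantee for the particular benchmark instances in [12].

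## REFERENCES

[1] M. Alfaki and D. Haugland. 2013. Strong Formulations for the Pooling Problem. *Journal of Global Optimization* 56, 3, 897–916.

[2] M. Alfaki and D. Haugland. 2014. A Cost Minimization Heuristic for the Pooling Problem. *Annals of Operations Research* 222, 1, 73–87.

[3] R. Baltean-Lugojan and R. Misener. 2018. Piecewise Parametric Structure in the Pooling Problem: From Sparse Strongly-Polynomial Solutions to NP-hardness. *Journal of Global Optimization* 71, 4, 655–690.

[4] T. Bohman, L. Warnke, and E. Zhu. 2024. Two-Point Concentration of the Domination Number of Random Graphs. arXiv:2401.10486.

[5] N. Boland, T. Kalinowski, and F. Rigterink. 2017. A Polynomially Solvable Case of the Pooling Problem. *Journal of Global Optimization* 67, 3, 621–630.

[6] M. Chlebík and J. Chlebíková. 2006. Complexity of Approximating Bounded Variants of Optimization Problems. *Theoretical Computer Science* 354, 3, 320–338.

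[7] S. S. Dey and A. Gupte. 2015. Analysis of MILP Techniques for the Pooling Problem. *Operations Research* 63, 2, 412–427.

[8] D. Gale. 1963. Neighborly and Cyclic Polytopes. *Proceedings of Symposia in Pure Mathematics* 7, 225–232.

[9] R. Glebov, A. Liebenau, and T. Szabó. 2015. On the Concentration of the Domination Number of the Random Graph. *SIAM Journal on Discrete Mathematics* 29, 3, 1186–1206.

[10] T. S. Han. 1978. Nonnegative Entropy Measures of Multivariate Symmetric Correlations. *Information and Control* 36, 2, 133–156.

[11] D. Haugland. 2016. The Computational Complexity of the Pooling Problem. *Journal of Global Optimization* 64, 2, 199–215.

[12] D. Haugland. 2019. Pooling Problems with Single-Flow Constraints. In *Proceedings of the International Network Optimization Conference (INOC 2019)*. DOI: 10.5441/002/inoc.2019.18.

[13] D. Haugland and E. M. T. Hendrix. 2016. Pooling Problems with Polynomial-Time Algorithms. *Journal of Optimization Theory and Applications* 170, 2, 591–615.

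[14] C. A. Haverly. 1978. Studies of the Behaviour of Recursion for the Pooling Problem. *ACM SIGMAP Bulletin* 25, 19–28.

[15] D. Letsios, R. Baltean-Lugojan, F. Ceccon, M. Mistry, J. Wiebe, and R. Misener. 2019. Approximation Algorithms for Process Systems Engineering. arXiv:1909.12328.

[16] L. Lovász. 1975. On the Ratio of Optimal Integral and Fractional Covers. *Discrete Mathematics* 13, 4, 383–390.

[17] J. Misra and D. Gries. 1992. A Constructive Proof of Vizing's Theorem. *Information Processing Letters* 41, 3, 131–133.

[18] K.-N. Xiang, Z.-W. Wei, X. Sun, Y.-R. Wang, Y.-M. Cao, W.-K. Chen, and Y.-H. Dai. 2026. A Dive-and-Fix Approach for Large-Scale Pooling Problems. arXiv:2612.12958.
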